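# The Price of Unknown Mode Structures in Tensor Recovery

Claude

*Autonomous unpublished manuscript*

## Abstract

Mode-wise regularization gives each mode of a tensor its own low-rank, group-sparse, geometric or autoregressive penalty. It presupposes that the analyst knows which penalties, graphs and coefficients to use. We ask how much this knowledge is worth. The benchmark is an oracle that sees both the signal and the noise and picks the best estimator in the whole family. For an $n\times\cdots\times n$ tensor of order $k\ge3$ in Gaussian noise of variance $\sigma^2$, we construct an estimator that uses no structural information and whose Frobenius error exceeds the oracle's by at most $O(\sigma n)$, for every signal. This order is optimal. In polynomial time the price is different. We match the oracle's squared error up to a constant factor and an additive term of order $\sigma^2n^{(k+1)/2}\sqrt{\log n}$ when the geometric operators are graph Laplacians, and $\sigma^2n^{k^2/(2k-2)}$ when they are arbitrary positive semidefinite matrices. Both exponents are optimal under the hypergraphic planted clique conjecture. The upper bounds extend to Gaussian trace regression.

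## 1 Introduction

The axes of a data tensor usually have different meanings. One may list sensors on a network, another time points, and a third variables of which only a few are active. Huang et al. (2026) proposed a convex estimator that gives each mode its own combination of low-rank (LR), group-sparse (SP), geometric (GEO) and autoregressive (AR) penalties. They bounded its error for a given configuration and reported gains when the configuration suits the data.

The configuration is an input to that method, and it carries a great deal of information: an assignment of penalties to modes, an operator for each GEO mode, AR coefficients and tuning parameters. Suppose that all of it is withheld. How close can one still come to the best configured estimator? We call a procedure *structure-blind* if it receives only the data and the noise level. The additive loss that it must accept is the *price* of unknown mode structures.

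Existing adaptation theory treats much smaller families. Selection and aggregation of linear smoothers are well understood for ordered or finite collections (Kneip, 1994; Dalalyan and Salmon, 2012). Bellec and Yang (2020) compete with all Tikhonov estimators built from $q$ given penalty matrices at a cost of order $\sigma^2(1+\log q)$. Ostrovsky et al. (2016), from whom we take the term structure-blind, compete with an unknown convolution filter. Koltchinskii and Rangel (2013) adapt to rank and smoothness on a known graph, and Dong et al. (2016) give an algorithm for learning a graph from smooth signals. Our family consists of nonlinear estimators indexed by a continuum of operators on every mode.

Computational limits are known for specific signal classes. These include low-rank tensors (Zhang and Xia, 2018), planted subtensors (Luo and Zhang, 2022), latent variable tensors (Lee and Wang, 2023) and block matrices (Luo and Gao, 2024). For order-three tensors that need not have low rank, Kumar et al. (2025) prove a bias–variance bound for a spectral estimator under singular value gap conditions. The present question requires guarantees for every tensor, with no such conditions.

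We obtain three results. First, the price for unrestricted computation is of order $\sigma^2n^2$, and the upper bound holds with leading constant one in Frobenius norm. Second, one polynomial-time algorithm attains the two bounds in the table below. Third, both of its exponents are optimal under the hypergraphic planted clique conjecture.

| GEO operators of the oracle | Blind procedure | Price$/\sigma^2$ | Exponent, $k=3$ | Exponent, $k=4$ |
|---|---|---|---|---|
| positive semidefinite | unrestricted | $n^2$ | $2$ | $2$ |
| positive semidefinite | polynomial time | $n^{k^2/(2k-2)+o(1)}$ | $9/4$ | $8/3$ |
| graph Laplacians | polynomial time | $n^{(k+1)/2+o(1)}$ | $2$ | $5/2$ |

In every row the oracle may combine all four penalties on every mode.

Section 2 defines the oracles and the unrestricted estimator. Section 3 describes the algorithm, and Section 4 states the guarantees. Section 5 discusses their scope. All proofs are in the Supplementary Material that follows.

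## 2 Oracle Model and Structure-Blind Estimation

We observe
$$
Y=M^*+\sigma Z\in\mathbb R^{n_1\times\cdots\times n_k},\tag{2.1}
$$
where $M^*$ is arbitrary, $\sigma$ is known and $Z$ has independent standard normal entries. The order $k\ge3$ is fixed, and $C$ denotes constants that depend only on $k$. Except in Proposition 1 and Theorem 1, all $n_l$ equal $n\ge2$.

We write $\|\cdot\|$ for the Frobenius norm, $|\cdot|_1$ for the sum of absolute entries and $M_{(l)}$ for the mode-$l$ unfolding. A square matrix with subscript $l$ acts on tensors along mode $l$, so that $(A_lM)_{(l)}=A_lM_{(l)}$. Matrices attached to different modes commute. A *product projection* is an operator $P=P_1\cdots P_k$ in which each $P_l$ is an orthogonal projection. Its trace is $\prod_l\operatorname{rank}P_l$.

### 2.1 Heterogeneous oracles

A configuration $\theta$ consists of numbers $\lambda_l,\gamma_l\ge0$ and matrices $L_l\succeq0$ for $l=1,\dots,k$. It defines
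$$
\widetilde M_\theta=\arg\min_M\ \frac12\|M-Y\|^2+\sum_{l=1}^k\Big\{\lambda_l\|M_{(l)}\|_*+\gamma_l\|M_{(l)}\|_{2,1}+\frac12\operatorname{tr}\big(M_{(l)}^\top L_lM_{(l)}\big)\Big\}.\tag{2.2}
$$
Here $\|\cdot\|_*$ is the nuclear norm and $\|\cdot\|_{2,1}$ is the sum of the Euclidean norms of the rows. When the design operator is $\mu I$, the population-quadratic estimator of Huang et al. (2026) has the form (2.2), with $Y$ equal to their empirical first moment divided by $\mu$. Model (2.1) corresponds to observing every entry once.

We consider two classes of configurations.

*1. General operators.* The class $\Theta_{\rm all}$ contains all configurations. It allows any positive semidefinite GEO operators and AR penalties of any order.

*2. Graph operators.* The class $\Theta_{\rm gr}$ requires $L_l=\Lambda_l+\alpha_lD_{\phi_l}^\top D_{\phi_l}$. Here $\Lambda_l$ is the combinatorial Laplacian of a graph with nonnegative weights, $\alpha_l\ge0$, $|\phi_l|\le1$, and $(D_\phi x)_i=x_{i+1}-\phi x_i$. The LR and SP parameters are unrestricted.

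The oracle loss of a class is
$$
\mathcal O(\Theta)=\inf_{\theta\in\Theta}\|\widetilde M_\theta-M^*\|^2 .
$$
The infimum is taken for each realization of the noise. Hence no choice of $\theta\in\Theta$ by domain knowledge, cross-validation or graph learning can give a smaller loss.

### 2.2 Resolvent estimator

Let $\mathfrak S$ be the closure of the set of linear operators
$$
S=(I+A_1+\cdots+A_k)^{-1},\qquad A_l\succeq0 .\tag{2.3}
$$
This set is compact. Taking $A_l=b(I-P_l)$ with $b\to\infty$ shows that it contains all product projections.

**Proposition 1.** *For every $Y$ and $\theta\in\Theta_{\rm all}$ there is $S\in\mathfrak S$ with $\widetilde M_\theta=SY$.*

This follows from the familiar reweighted quadratic forms of the nuclear and group norms (Argyriou et al., 2008; Bach et al., 2012). It places all the estimators (2.2) in one family with at most $\sum_ln_l^2$ parameters. We select from that family by the criterion of Mallows (1973):
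$$
\widehat M=\widehat SY,\qquad \widehat S\in\arg\min_{S\in\mathfrak S}\big\{\|Y-SY\|^2+2\sigma^2\operatorname{tr}S\big\}.\tag{2.4}
$$
The minimization is nonconvex. The next section gives a tractable alternative.

## 3 Sequential Subspace Algorithm

The algorithm estimates one subspace per mode, compressing each mode before it treats the next. It first splits the data. Draw independent standard Gaussian tensors $Z_1,\dots,Z_{k+2}$ with average $\bar Z$, put $\tau^2=(k+2)\sigma^2$, and set
$$
Y^{(j)}=Y+\tau(Z_j-\bar Z).
$$
A covariance calculation shows that these are independent observations of $M^*$ with noise variance $\tau^2$.

### 3.1 Spectral and semidefinite updates

Suppose that projections have been chosen for $j-1$ modes and that mode $l$ is next. Project $Y^{(j)}$ along the finished modes and express the result in orthonormal bases of the chosen subspaces. Let $V\in\mathbb R^{n\times p}$ be its mode-$l$ unfolding, and put $\Gamma=VV^\top-\tau^2pI$. Each update has a parameter $r\in\{1,\dots,n\}$.

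The *spectral update* takes $\widehat P_l$ to be the projection onto $r$ leading eigenvectors of $\Gamma$. Using it on every mode gives a sample-split version of the sequentially truncated higher-order SVD (Vannieuwenhoven et al., 2012).

The *semidefinite update* minimizes $\langle\Gamma,F\rangle$, to additive accuracy $\sigma^2n^2$, over
$$
\mathbb F_r=\big\{F:\ 0\preceq F\preceq I,\ \ |F|_1\le6n,\ \ \|I-F\|^2\le4r\big\}.
$$
It takes $\widehat P_l$ to be the spectral projection of the solution onto the eigenvalues in $[0,1/2]$. The entrywise constraint is borrowed from relaxations of sparse principal component analysis (d'Aspremont et al., 2007; Vu et al., 2013). Here one fixed budget, $6n$, accommodates all graphs at once.

### 3.2 Selection and implementation

> **Algorithm 1. Structure-blind tensor recovery**
>
> **Input:** $Y$ and $\sigma$. **Output:** $\widehat M_{\rm seq}$.
>
> 1. Form $Y^{(1)},\dots,Y^{(k+2)}$.
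> 2. For every ordering of the modes and every choice of update type and parameter on each mode, perform the $k$ updates. Record the candidate $\widehat P_1\cdots\widehat P_kY^{(k+1)}$.
> 3. Add the zero tensor to the candidates.
> 4. Return the candidate closest to $Y^{(k+2)}$.

There are at most $k!(2n)^k+1$ candidates. For fixed $k$, the running time is polynomial in $n$ and $\log(2+\|Y\|/\sigma)$. We use the real-arithmetic model with access to Gaussian and uniform random variables.

## 4 Recovery Guarantees

### 4.1 General recovery bounds

We begin with no restriction on computation.

**Theorem 1.** *For all dimensions $n_1,\dots,n_k$, every $M^*$ and every $t\ge1$, with probability at least $1-e^{-t}$,*
$$
\|\widehat M-M^*\|\le\inf_{\theta\in\Theta_{\rm all}}\|\widetilde M_\theta-M^*\|+C\sigma\Big(\sum_ln_l^2+t\Big)^{1/2}.
$$

The remainder has no logarithmic factor and does not depend on the signal. In equal dimensions, the blind estimator is asymptotically at least as accurate as the oracle whenever the oracle loss is of larger order than $\sigma^2n^2$. The next result shows that this scale is correct, even if a constant factor is conceded.

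**Theorem 2.** *For every $K\ge1$ there is $c>0$ such that every sequence of possibly randomized estimators $\check M$ satisfies*
$$
\sup_{M^*}\mathbb P\big\{\|\check M-M^*\|^2>K\mathcal O(\Theta_{\rm all})+c\sigma^2n^2\big\}\to1\qquad(n\to\infty).
$$

### 4.2 Polynomial-time recovery and optimal exponents

The analysis of Algorithm 1 starts from a converse to the usual error bounds. If some configured estimator has small loss, then the signal must have a simple approximation.

**Proposition 2.** *Let $\Theta$ be either class and put $\delta^2=\mathcal O(\Theta)/\sigma^2+n^2$. With probability at least $1-e^{-n}$, either $\|M^*\|\le C\sigma\delta$ or both of the following hold.*

*(a) There are orthogonal projections $P_l$ of ranks $r_l\ge1$ such that*
$$
\|(I-P_l)M^*\|\le C\sigma\delta\ \text{ for all }l,\qquad\prod_lr_l\le C\delta^2 .
$$

*(b) If $\Theta=\Theta_{\rm gr}$, there are also matrices $0\preceq J_l\preceq I$ with $d_l:=\|I-J_l\|^2\ge1/4$ such that*
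$$
\|J_lM^*\|\le C\sigma\delta\ \text{ and }\ |J_l^2|_1\le6n\ \text{ for all }l,\qquad\min_l\ r_l\prod_{l'\ne l}d_{l'}\le C\delta^2 .
$$

Part (b) says that a graph oracle can be imitated with a general subspace on only one mode. The other modes need only matrices of small entrywise norm, which the semidefinite update can find. This resembles the known fact that a sum of norms often performs no better than its best summand (Mu et al., 2014; Oymak et al., 2015).

**Theorem 3.** *For every $M^*$, with probability at least $1-n^{-2}$,*
$$
\|\widehat M_{\rm seq}-M^*\|^2\le C\min\Big\{\mathcal O(\Theta_{\rm all})+\sigma^2n^{k^2/(2k-2)},\ \ \mathcal O(\Theta_{\rm gr})+\sigma^2n^{(k+1)/2}\sqrt{\log n}\Big\}.
$$

To see the size of these remainders, consider the tuning condition of Huang et al. (2026) in model (2.1). It makes an active LR or SP parameter at least of order $\sigma n^{(k-1)/2}$. The square of their rank- and support-dependent bound is then at least of order $\sigma^2n^{k-1}$, even for rank one. For $k\ge4$, both remainders in Theorem 3 are polynomially smaller than this.

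For the lower bounds we use the following conjecture.

**Assumption 1.** *For every fixed $\beta\in(0,1/2)$, no randomized polynomial-time test distinguishes the following two distributions with both error probabilities tending to zero. The first is the $k$-uniform hypergraph on $\nu$ vertices with independent edges of probability $1/2$. The second is the same hypergraph with a clique planted on $\lfloor\nu^{1/2-\beta}\rfloor$ uniformly chosen vertices.*

This is the hypergraphic planted clique conjecture; see Zhang and Xia (2018) and Luo and Zhang (2022). Only Theorem 4 depends on it.

**Theorem 4.** *Suppose that Assumption 1 holds. Let $(\Theta,e)$ be either $(\Theta_{\rm all},k^2/(2k-2))$ or $(\Theta_{\rm gr},(k+1)/2)$. For every $K\ge1$ and $\varepsilon>0$, no randomized polynomial-time estimator $\check M$ satisfies*
$$
\inf_{M^*}\mathbb P\big\{\|\check M-M^*\|^2\le K\mathcal O(\Theta)+\sigma^2n^{e-\varepsilon}\big\}\to1 .\tag{4.1}
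$$
*This remains true if the oracle uses only GEO penalties.*

Both exponents exceed the value $k/2$ associated with a single planted component (Zhang and Xia, 2018). The proof hides one such component among polynomially many simulated copies. Together with Theorem 1, it shows that structural knowledge is worth polynomially more to an efficient procedure than to an unrestricted one. This holds for general operators when $k\ge3$, and for graphs at least when $k\ge4$.

### 4.3 Trace-regression specialization

Suppose that $y_i=\langle X_i,M^*\rangle+\epsilon_i$ for $i=1,\dots,m$. The $X_i$ are standard Gaussian tensors, the $\epsilon_i$ are $N(0,\sigma_\epsilon^2)$ with $\sigma_\epsilon>0$, and all are independent. The population-quadratic estimator is then (2.2) with $Y=m^{-1}\sum_iy_iX_i$. Put $v^2=\sigma_\epsilon^2+\|M^*\|^2$.

**Corollary 1.** *Let $m\ge n$, and compute $\widehat M$ and $\widehat M_{\rm seq}$ from this $Y$, using $\widehat\sigma=\|y\|/m$ in place of $\sigma$. The bounds of Theorem 1, with $t=n$, and Theorem 3 hold with $\sigma^2$ replaced by $v^2/m$. Each holds with probability at least $1-3(v/\sigma_\epsilon)n^{-2}$.*

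No noise level needs to be supplied here. For bounded $v$, the remainder against the graph oracle vanishes once $m\gg n^{(k+1)/2}\sqrt{\log n}$, which is far below the number $n^k$ of entries.

## 5 Discussion

Knowledge of the mode structures can improve on blind estimation by more than a constant factor only when the oracle loss is below the prices found here. The polynomial-time price depends on the kind of knowledge: an unknown graph costs less than an unknown positive semidefinite operator.

Some questions are left open. The proofs use Gaussian noise or Gaussian designs and do not cover entrywise sampling. We treat the penalized modes of Huang et al. (2026), and do not attempt to learn the geometry behind their kernel weights. For $\Theta_{\rm gr}$ with unrestricted computation we prove only the upper bound inherited from Theorem 1. Finally, Algorithm 1 is designed to establish the exponents. Its leading constant exceeds one, and we have not studied it numerically.

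---

# Supplementary Material

By scaling, we take $\sigma=1$ in Sections S.1–S.5. We use three standard facts (Vershynin, 2018, Theorems 6.2.1 and 4.6.1 and the volume argument of Section 4.2).

**(F1)** For a standard Gaussian vector $g$ and a square matrix $T$, with probability at least $1-2e^{-u}$,
$$|g^\top Tg-\operatorname{tr}T|\le C(\|T\|\sqrt u+\|T\|_{\rm op}u).$$

**(F2)** For a standard Gaussian $n\times p$ matrix $G$, with probability at least $1-2e^{-u}$,
$$\|GG^\top-pI\|_{\rm op}\le C\{\sqrt{p(n+u)}+n+u\}.$$

**(F3)** The unit ball of a $d$-dimensional normed space has an $\epsilon$-net with at most $(1+2/\epsilon)^d$ points.

Consider a multilinear form in $q$ arguments of total dimension $d$. Replace its arguments one at a time by points of $1/(2q)$-nets. By (F3), its supremum over the unit balls is at most twice its maximal absolute value on a fixed set of at most $(4q+1)^d$ points. We call this the *net bound*.

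## S.1 Proof of Proposition 1

Fix $\eta>0$. In (2.2), replace each nuclear norm $\|X\|_*$ by
$$\|[X,\eta I]\|_*=\operatorname{tr}(XX^\top+\eta^2I)^{1/2},$$
and each row norm $\|x\|$ by $(\|x\|^2+\eta^2)^{1/2}$. The new objective is smooth and $1$-strongly convex. It converges uniformly to the original objective as $\eta\to0$, so its minimizer $M^\eta$ converges to $\widetilde M_\theta$.

Define
$$H_l=(M^\eta_{(l)}M^{\eta\top}_{(l)}+\eta^2I)^{1/2},\qquad E_l=L_l+\gamma_l\operatorname{diag}(H_l^2)^{-1/2},$$
where $\operatorname{diag}$ keeps only the diagonal entries. The stationarity equation is
$$
M^\eta+\sum_lA_lM^\eta=Y,\qquad A_l=E_l+\lambda_lH_l^{-1}\succeq0.\tag{S.1}
$$
Thus $M^\eta=SY$ for an operator $S$ of the form (2.3). Compactness of $\mathfrak S$ completes the proof. ∎

## S.2 Proofs of Theorems 1 and 2

Put $\kappa^2=\sum_ln_l^2+t$ and $N=\prod_ln_l$.

**Lemma S.1.** *With probability at least $1-e^{-t}$, for all $S\in\mathfrak S$ and $j\in\{1,2\}$,*
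$$
|\langle Z,(I-S^j)M^*\rangle|\le C\kappa\|(I-S)M^*\|,\tag{S.2}
$$
$$
|\langle Z,S^jZ\rangle-\operatorname{tr}S^j|\le C\kappa(\|S\|+\kappa).\tag{S.3}
$$

*Proof.* By continuity it suffices to consider operators of the form (2.3).

*Linear terms.* Let $\mathbb V_l=\{T_lM^*:T_l\in\mathbb R^{n_l\times n_l}\}$. This is a deterministic space of dimension at most $n_l^2$. Apply the net bound to
$$
(T_1,\dots,T_{l-1},W)\mapsto\langle Z,T_1\cdots T_{l-1}W\rangle,\qquad W\in\mathbb V_l,
$$
using the operator norm for the matrices and the Frobenius norm for $W$. At each net point the value is centered Gaussian with variance at most one. A union bound shows that all $k$ forms have norm at most $C\kappa$ with probability at least $1-e^{-t}/3$.

Since $I-T_1\cdots T_k=\sum_lT_1\cdots T_{l-1}(I-T_l)$, it follows that
$$
|\langle Z,(I-T_1\cdots T_k)M^*\rangle|\le C\kappa\sum_l\|(I-T_l)M^*\|\tag{S.4}
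$$
whenever all $\|T_l\|_{\rm op}\le1$. For $j\in\{1,2\}$ we have
$$
I-S^j=\int_0^\infty u^{j-1}e^{-u}\big(I-e^{-uA_1}\cdots e^{-uA_k}\big)\,du .
$$
For $0\le a'\le a$, we also have $1-e^{-ua'}\le\min(1,ua)\le(1+u)a/(1+a)$. In a common eigenbasis of the $A_l$, this gives
$$\|(I-e^{-uA_l})M^*\|\le(1+u)\|(I-S)M^*\|.$$
Integrating (S.4) proves (S.2).

*Quadratic terms.* Write $S=U\operatorname{Diag}(w)U^\top$. Here $U=U_1\cdots U_k$ with each $U_l$ orthogonal, and $w_{i_1,\dots,i_k}=(1+\sum_la_{l,i_l})^{-1}$, where the $a_{l,i}$ are the eigenvalues of $A_l$.

Round each $a_{l,i}$ to the nearest point of $\{0,1/N,2/N,\dots,N\}$, and let $w'$ be the resulting vector. Then $\|w-w'\|_\infty\le k/N$. Indeed, $a\mapsto(1+a)^{-1}$ is $1$-Lipschitz, and both entries are below $1/N$ if one of the eigenvalues involved exceeds $N$. There are at most $(N^2+1)^{\sum_l n_l}\le e^{C\kappa^2}$ possible vectors $w'$.

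For each $w'$ and $j$, consider $\langle Z,TZ\rangle-\operatorname{tr}T$ with
$$T=U_1\cdots U_k\operatorname{Diag}(w')^jU_1'\cdots U_k'.$$
This is multilinear in the $2k$ matrices $U_l,U_l'$. On their operator-norm unit balls, $\|T\|\le\|w'\|$ and $\|T\|_{\rm op}\le1$. By the net bound, (F1) and a union bound, all these forms are at most $C\kappa(\|w'\|+\kappa)$ in absolute value, with probability at least $1-e^{-t}/3$.

Finally, $\|w'\|\le\|S\|+k$. Rounding changes the left side of (S.3) by at most $2k(\|Z\|^2+N)/N$, which by (F1) is at most $C\kappa^2$ with probability at least $1-e^{-t}/3$. ∎

**Proof of Theorem 1.** Work on the event of Lemma S.1. Define
$$
\ell(S)=\|SY-M^*\|,\qquad\rho(S)^2=\|(I-S)M^*\|^2+\|S\|^2 .
$$
Expanding squares gives
$$
\ell(S)^2-\rho(S)^2=\langle Z,S^2Z\rangle-\operatorname{tr}S^2-2\langle Z,\{(I-S^2)-(I-S)\}M^*\rangle,
$$
$$
\|Y-SY\|^2+2\operatorname{tr}S-\|Z\|^2-\ell(S)^2=2\langle Z,(I-S)M^*\rangle-2\{\langle Z,SZ\rangle-\operatorname{tr}S\}.
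$$
Both right sides are at most $C\kappa\{\rho(S)+\kappa\}$ in absolute value.

For $x,y\ge0$, the inequality $x^2\le y^2+C\kappa(x+y+\kappa)$ implies $x\le y+C'\kappa$. The first identity therefore gives
$$
|\ell(S)-\rho(S)|\le C\kappa\qquad\text{for all }S\in\mathfrak S.\tag{S.5}
$$
The two identities and the definition of $\widehat S$ likewise give $\rho(\widehat S)\le\rho(S)+C\kappa$ for all $S\in\mathfrak S$. Hence $\ell(\widehat S)\le\inf_S\ell(S)+C\kappa$, and Proposition 1 finishes the proof. ∎

For the lower bounds, take $\lambda_l=\gamma_l=0$ and $L_l=b(I-P_l)$, and let $b\to\infty$. This shows that
$$
\mathcal O(\Theta_{\rm all})\le\|(I-P)M^*\|^2+\|PZ\|^2\tag{S.6}
$$
for every product projection $P$. If each $P_l$ averages over the cells of a partition, then $I-P_l$ is a graph Laplacian. In that case (S.6) also holds for $\Theta_{\rm gr}$.

**Proof of Theorem 2.** Let the entries $M^*_{i,j,1,\dots,1}$ with $i\le n$ and $j\le r$ be independent random signs, and let all other entries be zero. The multilinear ranks are at most $(r,r,1,\dots,1)$. By (S.6), $\mathcal O(\Theta_{\rm all})\le2r^2$ with probability tending to one as $r\to\infty$.

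Given $Y$, the signs are independent. At position $\omega$, each value has posterior probability at least $\pi_\omega=(1+e^{2|Y_\omega|})^{-1}$. The $\pi_\omega$ are independent and identically distributed, and their mean $2c_1$ is a positive absolute constant.

Round the corresponding entries of any estimator to signs. By the law of large numbers and the conditional Chebyshev inequality, at least $c_1nr$ of them are wrong with probability tending to one. Each wrong sign contributes at least one to the squared error.

Take $r=\lfloor c_1n/(4K)\rfloor$. Then $c_1nr-2Kr^2\ge c_1nr/2>cn^2$ for a suitable $c>0$ and all large $n$. The supremum over $M^*$ is at least the average over the prior. ∎

## S.3 Proof of Proposition 2

Work on the event of Lemma S.1 with $t=n$, so that $\kappa\le C\delta$. By (S.3), every product projection $P'$ satisfies
$$
\tfrac12\operatorname{tr}P'-C\delta^2\le\|P'Z\|^2\le2\operatorname{tr}P'+C\delta^2.\tag{S.7}
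$$

Since $\delta^2>\mathcal O(\Theta)$, we can choose $\theta\in\Theta$ and $\eta>0$ such that $\Delta=M^\eta-M^*$ has norm at most $\delta$. We may also require $\eta\le\lambda_l/2$ for every nonzero $\lambda_l$. Write $M=M^\eta$ and use $S,A_l,E_l,H_l$ from Section S.1.

Let $G^{(l)}=H_l^{-1}M$. Its mode-$l$ unfolding has operator norm at most one. Equation (S.1) reads
$$
\sum_lA_lM=Z-\Delta,\qquad A_lM=E_lM+\lambda_lG^{(l)}.\tag{S.8}
$$

**Step 1: part (a).** Let $B_l=(I+A_l)^{-1}$. Let $P_l$ be the spectral projection of $A_l$ onto $[0,1]$, let $r_l$ be its rank, and put $P=P_1\cdots P_k$. These operators and $S$ have a common eigenbasis, in which
$$
0\preceq I-P_l\preceq2(I-B_l)\preceq2(I-S),\qquad P\preceq(k+1)S .
$$
By (S.5), $\rho(S)\le C\delta$. Hence $\prod_lr_l=\|P\|^2\le C\delta^2$ and
$$\|(I-P_l)M^*\|\le2\|(I-B_l)M^*\|\le C\delta.$$
If some $r_l$ is zero, then $\|M^*\|\le C\delta$ and we are done. Otherwise (a) holds. Because $\|\Delta\|\le\delta$, we also have
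$$
\|(I-B_l)M\|\le C\delta,\qquad\|(I-P)M\|\le C\delta.\tag{S.9}
$$

**Step 2: the LR parameters are small.** We claim that
$$
\lambda_l\sqrt{r_l}\le C\delta.\tag{S.10}
$$
Assume $\lambda_l>0$. Let $u_i$ be an orthonormal eigenbasis of $M_{(l)}M_{(l)}^\top$ with eigenvalues $s_i^2$, and put $h_i=(s_i^2+\eta^2)^{1/2}$.

The inequality $A_l\succeq\lambda_lH_l^{-1}$ has two consequences. At least $r_l$ indices satisfy $h_i\ge\lambda_l$, and $I-B_l\succeq\lambda_l(H_l+\lambda_lI)^{-1}$. For those indices, $s_i^2\ge3h_i^2/4$. Therefore
$$
\|(I-B_l)M\|^2\ge\sum_is_i^2\{u_i^\top(I-B_l)u_i\}^2\ge\sum_i\frac{s_i^2\lambda_l^2}{(h_i+\lambda_l)^2}\ge\frac3{16}\lambda_l^2r_l .
$$
Now (S.9) gives (S.10).

**Step 3: the remaining penalties have small bias.** Set $J_l=I-(I+E_l)^{-1}$ and $d_l=\|I-J_l\|^2$. Since $E_l\preceq A_l$, at least $r_l$ eigenvalues of $E_l$ lie in $[0,1]$. Thus $d_l\ge r_l/4\ge1/4$.

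Fix $l$, and put $W=J_lPM$ and $V=(I+E_l)^{-1}W$. Then $\|V\|\le\|W\|$, $\operatorname{rank}V_{(l)}\le r_l$, and $P_{l'}V=V$ for $l'\ne l$. We pair (S.8) with $V$ and bound the terms separately.

- By (S.9), $\langle V,E_lM\rangle=\langle W,J_lM\rangle\ge\|W\|^2-C\delta\|W\|$.
- By (S.10), $\lambda_l|\langle V,G^{(l)}\rangle|\le\lambda_l\|V_{(l)}\|_*\le C\delta\|W\|$.
- For $l'\ne l$, we have $\|P_{l'}A_{l'}M\|\le2\|(I-B_{l'})M\|$. Hence $|\langle V,A_{l'}M\rangle|\le C\delta\|W\|$.
- The tensor $V$ is fixed by a product projection of trace at most $r_1\cdots r_k$. By (S.7), $|\langle V,Z-\Delta\rangle|\le C\delta\|W\|$.

It follows that $\|W\|\le C\delta$. Using (S.9) and $\|\Delta\|\le\delta$ again,
$$
\|J_lM\|+\|J_lM^*\|\le C\delta.\tag{S.11}
$$

**Step 4: one low-rank mode suffices.** Let $T=\prod_l(I-J_l)$. Each $(I-J_l)^2$ has spectrum in $[0,1]$ and is therefore an average of orthogonal projections. So $T^2$ is an average of product projections. Averaging the lower bound in (S.7) gives
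$$\|TZ\|^2\ge\tfrac12\prod_ld_l-C\delta^2.$$

On the other hand, $\|TE_lM\|\le\|J_lM\|$ and $\|TG^{(l)}\|\le\sqrt{d_l}$. Apply $T$ to (S.8) and use (S.10) and (S.11):
$$
\|TZ\|\le C\delta+\sum_l\lambda_l\sqrt{d_l}\le C\delta\max_l\sqrt{d_l/r_l}.
$$
Since $d_l/r_l\ge1/4$, we obtain $\prod_ld_l\le C\delta^2\max_l(d_l/r_l)$. This is the last inequality in (b).

**Step 5: the entrywise bound.** Let $\theta\in\Theta_{\rm gr}$. The matrix $E'=E_l+\alpha_le_1e_1^\top$ is diagonally dominant with nonnegative diagonal. Indeed, this holds for $\Lambda_l$, for the diagonal SP term, and for $D_\phi^\top D_\phi+e_1e_1^\top$.

Looking at a largest coordinate of $x$ shows that $\|(I+E')x\|_\infty\ge\|x\|_\infty$. So $(I+E')^{-1}$ has absolute row sums at most one. Consequently $J'=I-(I+E')^{-1}$ satisfies $|J'^2|_1\le4n$.

The difference $J_l-J'$ has rank at most one, so $J_l^2-J'^2$ has rank at most two. Its operator norm is at most one, because both squares lie between $0$ and $I$. Thus
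$$|J_l^2-J'^2|_1\le n\|J_l^2-J'^2\|\le\sqrt2\,n,$$
and $|J_l^2|_1\le6n$. ∎

## S.4 Proof of Theorem 3

**One update.** Condition on the copies used in earlier updates. Then $V=X+\tau G$, where $X$ is the unfolding of the compressed signal and $G$ is a standard Gaussian $n\times p$ matrix.

Let $\Pi$ project onto the row space of $X$, let $p_0\le n$ be its rank, and put $X'=X+\tau G\Pi$. Then
$$
\Gamma=X'X'^\top+W-\tau^2p_0I,\qquad W=\tau^2\{G(I-\Pi)G^\top-(p-p_0)I\}.
$$
Apply (F1) and (F2) with $u=C\log n$. With probability at least $1-n^{-2}/8$, all updates of all candidates satisfy
$$
\|G\Pi\|^2\le Cn^2,\qquad\|W\|_{\rm op}\le C(\sqrt{np}+n),\qquad\max_{i,j}|W_{ij}|\le C(\sqrt{p\log n}+\log n).
$$

Both updates minimize $\langle\Gamma,F\rangle$, within $n^2$, over a set of matrices $0\preceq F\preceq I$. For the spectral update, this set consists of the complements of rank-$r$ projections. In both cases the solution $\widehat F$ satisfies $I-\widehat P_l\preceq2\widehat F$.

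Comparing $\widehat F$ with any feasible $F$ gives
$$
\|\widehat F^{1/2}X'\|^2\le\|F^{1/2}X'\|^2+\langle W,F-\widehat F\rangle+Cn^2 .
$$
The inner product is at most $2r\|W\|_{\rm op}$ for the spectral update and at most $12n\max_{i,j}|W_{ij}|$ for the semidefinite update. Compression of other modes cannot increase norms, so $\|F^{1/2}X\|\le\|F^{1/2}M^*_{(l)}\|$. Hence
$$
\|(I-\widehat P_l)X\|^2\le C\big\{\|F^{1/2}M^*_{(l)}\|^2+n^2+\omega\big\},\qquad
\omega=\begin{cases}r\sqrt{np}&\text{(spectral)},\\ n\sqrt{p\log n}&\text{(semidefinite)}.\end{cases}\tag{S.12}
$$
This holds simultaneously for all feasible $F$, including those that depend on $Y$.

**Candidates and selection.** For a candidate with $\widehat P=\widehat P_1\cdots\widehat P_k$, the successive residuals are orthogonal. So $\|(I-\widehat P)M^*\|^2$ is the sum of the $k$ left sides of (S.12). By (F1), with probability at least $1-n^{-2}/8$, every such candidate has squared error at most
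$$
\|(I-\widehat P)M^*\|^2+C(\operatorname{tr}\widehat P+\log n).\tag{S.13}
$$

With probability at least $1-n^{-2}/8$, the noise in $Y^{(k+2)}$ has inner product at most $C\sqrt{\log n}\,\|M'-M''\|$ with every difference $M'-M''$ of candidates. The selection rule then gives, for every candidate $M'$,
$$\|\widehat M_{\rm seq}-M^*\|\le\|M'-M^*\|+C\sqrt{\log n}.$$

These events and that of Proposition 2 fail with total probability at most $e^{-n}+3n^{-2}/8\le n^{-2}$. The event in Proposition 2 is the same for both classes. It remains to exhibit a good candidate for each class. If $\|M^*\|\le C\delta$, the zero tensor suffices, so assume that (a) and (b) hold.

**General operators.** Order the modes so that $r_1\le\cdots\le r_k$. Use spectral updates with these ranks and take $F=I-P_j$ at step $j$. Then $R:=\operatorname{tr}\widehat P=\prod_lr_l\le C\delta^2$.

At step $j$, put $q=k-j+1$ and $b=r_1\cdots r_{j-1}$. We have
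$$p=bn^{q-1},\qquad br_j^q\le R,\qquad b\le n^{k-q}.$$
If $q=1$, then $\omega=\sqrt{Rr_kn}\le R+n^2$. If $q\ge2$, Young's inequality gives
$$
\omega=(br_j^q)^{1/q}\,b^{1/2-1/q}\,n^{q/2}\le R^{1/q}n^{\{k(q-2)+2q\}/(2q)}\le R+n^{e_q},\qquad e_q=\frac k2+1-\frac{k-2}{2q-2}.
$$
The exponent $e_q$ increases from $e_2=2$ to $e_k=k^2/(2k-2)$. By (S.12) and (S.13), this candidate has squared error at most $C(\delta^2+n^{e_k})$.

**Graph operators.** Let $l$ attain the minimum in (b), and treat it last. On each mode $l'\ne l$, use the semidefinite update with parameter $\lceil d_{l'}\rceil\le\min(n,4d_{l'})$. The matrix $F=J_{l'}^2$ is feasible, because $\|I-J_{l'}^2\|^2\le4d_{l'}$. Since $p\le n^{k-1}$, the right side of (S.12) is at most
$$C(\delta^2+n^{(k+1)/2}\sqrt{\log n}).$$
The Frobenius constraint in $\mathbb F_r$ gives $\operatorname{rank}\widehat P_{l'}\le16\lceil d_{l'}\rceil$.

On mode $l$, use the spectral update with rank $r_l$ and take $F=I-P_l$. Now $\operatorname{tr}\widehat P=r_lp\le C\delta^2$ by (b). Therefore
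$$\omega=\sqrt{r_ln}\,\sqrt{r_lp}\le Cn\delta\le C\delta^2.$$
Substituting in (S.13) proves the second bound. ∎

## S.5 Proof of Theorem 4

Suppose that $\check M$ satisfies (4.1). Fix $0<\beta<\min\{\varepsilon/(k+2),1/(4k)\}$. We construct a test that contradicts Assumption 1.

**Step 1: a Gaussian instance.** This step uses the standard Gaussianization of Ma and Wu (2015); see also Zhang and Xia (2018).

Fix $k$ disjoint vertex sets of size $n=\lfloor\nu/k\rfloor$. Form the binary tensor that records the edges with one vertex in each set. Under the alternative, the clique meets these sets in $I_1,\dots,I_k$. With probability tending to one, their sizes lie in $[s/2,2s]$, where $s=\nu^{1/2-\beta}/k$. Given the sizes, the sets are independent and uniform.

Let $a=1/\log n$ and let $\varphi$ be the standard normal density. Let $f_1$ be the $N(a,1)$ density conditioned on $(-\infty,\frac12\log n]$. For large $n$ we have $f_1\le2\varphi$, so $f_0=2\varphi-f_1$ is a density. Both can be sampled by rejection.

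Replace each binary entry $x$ by an independent draw from $f_x$, and call the result $Y_0$. Under the null, $Y_0$ is standard Gaussian. Under the alternative, its law is within total variation distance $n^ke^{-c\log^2n}=o(1)$ of that of $\sqrt2U_1$ plus standard Gaussian noise, where
$$
U_1=\frac a{\sqrt2}\,\mathbf 1_{I_1}\otimes\cdots\otimes\mathbf 1_{I_k}.
$$
We may therefore work with the latter law.

With a fresh standard Gaussian tensor $G$, put $Y'=(Y_0+G)/\sqrt2$ and $Y''=(Y_0-G)/\sqrt2$. These have independent standard Gaussian noises. Their common mean is $U_1$ under the alternative and zero under the null.

**Step 2: the test.** Set
$$
r=\lfloor n^{k/(2k-2)-2\beta}\rfloor\ \text{ for }\Theta_{\rm all},\qquad r=\lfloor\sqrt n\rfloor\ \text{ for }\Theta_{\rm gr}.
$$
For each integer size vector in $[s/2,2s]^k$, draw independent tensors $U_2,\dots,U_r$ of the same form as $U_1$, using uniform sets of those sizes. Compute
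$$
D=\check M\Big(Y'+\sum_{i\ge2}U_i\Big)-\sum_{i\ge2}U_i .
$$
Reject if $\langle Y'',D\rangle>\|D\|\log n$ for some size vector. Under the null, $Y''$ is independent of every $D$. The rejection probability is then at most $(2s)^ke^{-(\log n)^2/2}\to0$.

Under the alternative, condition on the sizes and consider the run that uses the correct ones. Its input follows (2.1) with $M^*=\sum_{i=1}^rU_i$, where the $U_i$ are independent and identically distributed. Write
$$\xi=\|U_i\|^2=n^{k/2-k\beta+o(1)}.$$
For $i\ne j$ we have $\mathbb E\langle U_i,U_j\rangle\le\xi(2s/n)^k$. Since $r\le n^{3/4}$,
$$
\mathbb E\sum_{i\ne j}\langle U_i,U_j\rangle=o(r\xi),\qquad\mathbb E\|M^*\|^2=O(r\xi).\tag{S.14}
$$

**Step 3: the oracle loss is $o_P(r\xi)$.** For $\Theta_{\rm all}$, we have $r\xi=n^{e-(k+2)\beta+o(1)}$. All multilinear ranks of $M^*$ are at most $r$. By (S.6), the expected oracle loss is at most $r^k\le n^{e-2k\beta}$. This is $o(r\xi)$ because $k>2$.

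For $\Theta_{\rm gr}$, we have $r\xi=n^{e-k\beta+o(1)}$. Partition each mode into at most $r+1$ cells. Cell $i$ contains the indices used by $U_i$ and by no other $U_j$, and one further cell contains all remaining indices. Let $P$ be the corresponding block-averaging projection.

Let $U_i^\circ$ be the restriction of $U_i$ to the product of its own cells. Then $PU_i^\circ=U_i^\circ$, and $0\le U_i-U_i^\circ\le U_i$ entrywise. Hence
$$
\|(I-P)M^*\|^2\le\sum_i\|U_i-U_i^\circ\|^2+\sum_{i\ne j}\langle U_i,U_j\rangle .
$$
A nonzero entry of $U_i$ is removed in $U_i^\circ$ with probability at most $2krs/n=O(n^{-\beta})$. By (S.14), the right side has expectation $o(r\xi)$. Also $\operatorname{tr}P\le(r+1)^k=O(n^{k/2})=o(r\xi)$. Now (S.6) gives the claim.

Both oracles use only GEO penalties. In both cases $n^{e-\varepsilon}=o(r\xi)$. Thus (4.1) implies that $\Delta=\check M-M^*$ satisfies $\|\Delta\|^2=o_P(r\xi)$.

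**Step 4: the hidden component is detected.** Since the $U_i$ are entrywise nonnegative,
$$
\frac1{r\xi}\sum_{i=1}^r|\langle U_i,\Delta\rangle|\le\frac{\|M^*\|\,\|\Delta\|}{r\xi}=o_P(1).
$$
The error $\Delta$ depends on the $U_i$ only through their sum, so the summands are exchangeable. By concavity of $x\mapsto\min(1,x)$,
$$
\mathbb E\min\Big\{1,\frac{|\langle U_1,\Delta\rangle|}\xi\Big\}\le\mathbb E\min\Big\{1,\frac1{r\xi}\sum_i|\langle U_i,\Delta\rangle|\Big\}\to0 .
$$
Now $D=U_1+\Delta$. With probability tending to one, $\langle U_1,D\rangle\ge\xi/2$ and $\|D\|\le2\sqrt{r\xi}$. On this event, given $(U_1,D)$, the statistic $\langle Y'',D\rangle/\|D\|$ is normal with variance one and mean at least $\frac14\sqrt{\xi/r}$.

Finally, $\xi/r\ge n^{3/4-k\beta-o(1)}\ge n^{1/2-o(1)}$. So the test rejects with probability tending to one, contradicting Assumption 1. ∎

## S.6 Proof of Corollary 1

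Given $y$, the $X_i$ are independent Gaussian tensors with means $y_iM^*/v^2$ and covariance operator $\Sigma=I-M^*\otimes M^*/v^2$. Hence
$$
Y\mid y\sim N(\vartheta M^*,\widehat\sigma^2\Sigma),\qquad\vartheta=\frac{\|y\|^2}{mv^2}.
$$
We have $\Sigma\preceq I$ and $\det\Sigma=\sigma_\epsilon^2/v^2$. The density of this law is therefore at most $v/\sigma_\epsilon$ times that of $N(\vartheta M^*,\widehat\sigma^2I)$. Conditionally on $y$, Theorems 1 and 3 thus hold for the target $\vartheta M^*$, each with failure probability at most $(v/\sigma_\epsilon)n^{-2}$.

Since $m\vartheta\sim\chi^2_m$ and $m\ge n$, (F1) gives $|\vartheta-1|\le C\sqrt{n/m}$ with probability at least $1-2e^{-n}\ge1-2n^{-2}$. On this event,
$$\widehat\sigma^2\le Cv^2/m,\qquad\|\vartheta M^*-M^*\|^2\le Cnv^2/m.$$
The triangle inequality replaces $\vartheta M^*$ by $M^*$ on both sides of each bound. The resulting terms are absorbed by the remainders. ∎
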